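# FAIR WITHOUT LOOKING: EQUALIZING GROUP-AVERAGE PRICES WITH GROUP-BLIND OFFERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pricing experiment leaves customer groups with different average prices even when no offer depends on the customer's group. We ask whether a seller can remove this difference, while learning demand, if each group label is revealed only after the price is posted. For linear demand and $K$ groups with unknown population shares, we determine the minimax regret of making the realized group averages equal with probability $1-\delta$. It is of order $\sqrt{T/\delta}$ for two groups, $T^{1/(1+\delta)+o(1)}$ for three, and $T$ for four or more. These cases correspond to random walks in dimension one, two, and at least three. We also determine the rates at positive tolerance. Knowing the shares changes the answer, even though they are easy to estimate: the minimax regret at zero tolerance becomes $T^{1-1/(K-1)+o(1)}$ for every $K\ge3$.

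## 1 INTRODUCTION

Anonymous (2026) assess a pricing experiment by the average prices that different groups were actually offered. Their policy, FRSD, reads the arriving customer's group and corrects the offer using that group's price history. It therefore equalizes outcomes by treating groups differently. A seller may be forbidden to do this, or may learn the group only after quoting a price.

We study the same criterion for a *blind* seller, who can use past labels but not the current one. A constant price is blind and exactly fair, but reveals nothing about the demand slope. Once prices vary, chance gives some groups more of the high offers. The seller must repair this without knowing who will receive the correction.

The cost of the repair depends on the number of groups and on whether their population shares are known.

**Table 1:** Minimax regret of blind pricing when the group averages must be equal with probability $1-\delta$.

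| | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| Unknown shares | $\Theta(\sqrt{T/\delta})$ | $T^{1/(1+\delta)+o(1)}$ | $\Theta(T)$ |
| Known shares | $\Theta(\sqrt T)$ | $T^{1/2+o(1)}$ | $T^{1-1/(K-1)+o(1)}$ |

We make three contributions:

1. We give a blind policy that explores, moves the market mean to the estimated optimal price, and then waits for the imbalance between groups to cancel.
2. For unknown shares, we prove that this policy attains the minimax regret exponent at every polynomial tolerance. With three groups, the exponent varies continuously with the confidence level. With four or more, exact fairness rules out both sublinear regret and consistent slope estimation.
3. For known shares, we give policies that contract the imbalance for any number of groups, and prove that their regret exponents are optimal.

## 2 RELATED WORK

**Learning demand through price variation.** The unconstrained minimax regret is of order $\sqrt T$ (Broder & Rusmevichientong, 2012; Keskin & Zeevi, 2014). Price dispersion is the standard measure of information about the slope (den Boer & Zwart, 2014; Keskin & Zeevi, 2014), and Simchi-Levi & Wang (2023) trade this information against revenue. Our Lemma 2 is a version of that principle.

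**Fairness constraints on prices.** Earlier regret analyses constrain price menus, pricing rules, or expected prices (Cohen et al., 2025; Chen et al., 2021; 2023; Xu et al., 2023). One common offer satisfies their requirements on offered prices across customers, but does not equalize realized averages. The closest work is Anonymous (2026), from which we take the demand model and the disparity criterion. They obtain root-mean-square disparity $O(\sqrt{\log T/T})$ using current labels, and allow contexts and more general arrivals. Their linear lower bound comes from groups with different optimal prices. Ours holds when all groups have identical demand. Lipton et al. (2018) examine the corresponding tension between equal treatment and equal outcomes in classification.

**Balancing and controlled random walks.** Sequential balancing designs observe covariates before assignment (Atkinson, 1982), whereas our seller controls only the signed size of a random step. This leads to the recurrence dichotomy of Pólya (1921) and to controlled walks (Peres et al., 2012; Gurel-Gurevich et al., 2013). Lemma 1 uses the standard Lyapunov method of Lamperti (1960). Our known-share policies feed a running mean of noise back into the design, as in the inconsistency example of Lai & Wei (1982). One of them acts by successive random projections, like the randomized Kaczmarz method (Strohmer & Vershynin, 2009).

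## 3 PROBLEM SETUP

At arrival $t\le T$, the seller posts $p_t\in I=[p_-,p_+]$, where $p_->0$. It then observes the group $g_t\in\{1,\dots,K\}$ and the demand
$$D_t=bp_t+\eta_{g_t}+\varepsilon_t .$$
Groups are i.i.d. with law $\pi$, and the noise is independent $N(0,\sigma^2)$ with $\sigma>0$. A blind policy chooses $p_t$ from past observations and a private random seed. It knows $T$.

Fix $b_-<b_+<0$, $0<\pi_{\min}<1/K$, and $0<w<(p_+-p_-)/2$. An instance is *admissible* if $b\in[b_-,b_+]$ and, for every $g$,
$$\pi_g\ge\pi_{\min},\qquad -\eta_g/(2b)\in I_0:=[p_-+w,\;p_+-w].$$
The best common price is $p^\circ=-\sum_g\pi_g\eta_g/(2b)$. The *regret* is the expected revenue lost relative to that price, which equals $|b|\,\mathbb E\sum_t(p_t-p^\circ)^2$.

Let $N_g(t)$ and $\bar p_{g,t}$ be the count and average price of group $g$ through time $t$, and let $\bar p_t$ be the market mean. The disparity is
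$$\Delta=\max_{g,h}|\bar p_{g,T}-\bar p_{h,T}|,$$
taken over groups that have appeared.

Let $\mathfrak R(T,\tau,\delta)$ be the infimum of worst-case regret over blind policies that satisfy $\mathbb P(\Delta>\tau)\le\delta$ on every admissible instance. Define $\mathfrak R_\pi(T,\tau,\delta)$ in the same way, with $\pi$ fixed and known.

Measuring regret against the fair benchmark of Anonymous (2026) would change it by only $O(1+\tau T)$. Indeed, that benchmark is constant within groups, so its prices lie within $\tau$ of a constant. The best constant in hindsight gains $O(1)$ over $p^\circ$ in expectation.

## 4 BLIND BALANCING: DESIGN AND ANALYSIS

Let $e_g$ be the coordinate vectors of $\mathbb R^K$, and let $\hat\pi_t$ be the empirical shares. Define the *imbalance* and the *dispersion* by
$$Z_t=\sum_{s\le t}(p_s-\bar p_t)e_{g_s},\qquad S_t=\sum_{s\le t}(p_s-\bar p_t)^2 .$$
The imbalance lies in the space $H$ of vectors with zero sum, which has dimension $d=K-1$.

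### 4.1 How an offer moves the imbalance

**Proposition 1 (Imbalance dynamics).** *We have $|Z_T|/T\le\Delta\le2|Z_T|/\min_gN_g(T)$. With $v_{t+1}=\frac t{t+1}(p_{t+1}-\bar p_t)$,*
$$Z_{t+1}-Z_t=v_{t+1}(e_{g_{t+1}}-\hat\pi_t),\qquad S_{t+1}-S_t=\tfrac{t+1}{t}v_{t+1}^2,\qquad \bar p_{t+1}-\bar p_t=\frac{v_{t+1}}t. \tag{1}$$

Posting the market mean therefore freezes $Z$. We use two further moves that leave the market mean $\bar p$ unchanged.

- A **pair** posts $\bar p+w$ and then $\bar p-w$. It adds $w(e_g-e_{g'})$ to $Z$, where $g,g'$ are the two arrivals.
- A **closing attempt** starts from $Z=z$. For $g=1,\dots,K$ in turn, it posts $\bar p-z_g/J$ for $J$ rounds, with $\bar p$ and $z$ held at their starting values. If every arrival belongs to the intended group, the attempt ends with $Z=0$. This has probability at least $\pi_{\min}^{KJ}$. In every case $\|Z\|_1$ at most doubles.

Here $J=\lceil r_*/w\rceil$, for a constant $r_*\ge2w$ fixed in Appendix A.3. Let $m_0$ be the midpoint of $I$, let $k=\lceil(p_+-p_-)/w\rceil$, and let $r_T=\pi_{\min}\tau T/4$.

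**Algorithm 1** Blind balancing with parameters $n$ and $N$

1. Post $m_0+w$ and $m_0-w$, $n$ times each. Fit a line to the two average demands and project its slope onto $[b_-,b_+]$. Let $\hat p$ maximize the fitted revenue over $I_0$.
2. Post $\hat p+(\hat p-m_0)/k$ for $2nk$ rounds. The market mean is now $\hat p$.
3. While $|Z|>r_T$ and this step has used fewer than $N$ rounds, post a pair if $|Z|>r_*$, and otherwise make a closing attempt.
4. Post $\hat p$ until time $T$.

A seller who sees current labels could replace Step 3 by cancelling each coordinate of $Z$ on that group's next $O(n)$ arrivals. Taking $n\asymp\sqrt T$ would give regret $O(\sqrt T)$ for every $K$. Any larger rate below is therefore due to blindness.

### 4.2 Minimax regret with unknown shares

**Theorem 1 (Unknown shares).** *Fix $\delta\in(0,1)$ and $\rho\in[0,1/4]$, and suppose $1+\tau T\asymp T^\rho$. As $T\to\infty$,*
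$$\mathfrak R(T,\tau,\delta)=\begin{cases}\Theta(\sqrt T),&K=2,\\[2pt] T^{\kappa^*+o(1)},\quad \kappa^*=\dfrac{1-2\rho(1-\delta)}{1+\delta},&K=3,\\[6pt] \Theta(T^{1-2\rho}),&K\ge4.\end{cases}$$
*For $K=2$, $\tau=0$ and $T\ge T_0(\delta)$, the value lies between $c\sqrt{T/\delta}$ and $C\sqrt{T/\delta}$, with $c,C$ independent of $\delta$.*

Zero tolerance corresponds to $\rho=0$. At $\rho=1/4$, that is, $\tau\asymp T^{-3/4}$, all three exponents equal $1/2$.

The lower bounds rest on one observation. Under a Dirichlet prior on $\pi$, the predicted law of the next label is essentially $\hat\pi_t$. By (1), the imbalance is then essentially a martingale under every blind policy, and its quadratic variation is comparable to $S_t$. Regret $R$ forces $T/R\lesssim S_T\lesssim R$. The imbalance must therefore reach distance $\sqrt{T/R}$ and return without going beyond $\sqrt R$. In the plane at zero tolerance, it fails to do so with probability about $\log(T/R)/\log R$. Setting this equal to $\delta$ gives $R=T^{1/(1+\delta)}$.

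**Corollary 1 (No consistent estimation).** *Let $K\ge4$. Among blind policies with $\mathbb P(\Delta>0)\le\delta$ on every admissible instance, the worst-case mean squared error of every slope estimator is bounded below by a positive constant independent of $T$.*

### 4.3 Minimax regret with known shares

The increment in (1) has conditional mean $v_{t+1}(\pi-\hat\pi_t)$. A seller who knows $\pi$ can exploit this drift. Estimating $\pi$ from the arrivals is no substitute, because the drift is exactly the estimation error.

**Theorem 2 (Known shares).** *Fix $\delta\in(0,1)$ and admissible shares $\pi$. For $K=2$, $\mathfrak R_\pi(T,0,\delta)=\Theta(\sqrt T)$. For $K\ge3$,*
$$\mathfrak R_\pi(T,0,\delta)=T^{\,1-\frac1{K-1}+o(1)} .$$

For $K\ge4$, the proof identifies the fastest rate at which a blind seller can contract the imbalance, namely $t^{-1/(2(K-3))}$.

## 5 DISCUSSION

The disparities studied here are small. Tolerances above $T^{-3/4}$ leave the regret exponent at $1/2$, so the results locate the precision at which an audit of realized averages starts to penalize blind experimentation.

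The lower bounds apply to any larger model that contains ours. The upper bounds use i.i.d. arrivals and no contexts. We keep $K$ and $\delta$ fixed, and we do not determine the $T^{o(1)}$ factors. The work is theoretical and reports no experiments.

## 6 CONCLUSION

For a blind seller, the price variation that identifies demand also drives a random walk of the group averages. With unknown shares, the recurrence of that walk determines the minimax regret. With known shares, a small drift makes sublinear regret possible for any number of groups.

## A PROOFS FOR UNKNOWN SHARES

Constants $c,C>0$ depend only on the model class unless stated otherwise. We write "w.h.p." for probability $1-o(1)$ and $\mathbb E_t$ for conditional expectation given the past at time $t$. On $H$, the matrix $\Sigma(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top$ has eigenvalues in $[\pi_{\min},1]$ for admissible $\pi$.

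### A.1 Proof of Proposition 1

Coordinate $g$ of $Z_T$ is $N_g(T)(\bar p_{g,T}-\bar p_T)$, and $\bar p_T$ is a convex combination of the group means. This gives both inequalities.

The update of $\bar p_t$ is immediate. Substituting it into $Z_t=\sum_sp_se_{g_s}-t\bar p_t\hat\pi_t$ and $S_t=\sum_sp_s^2-t\bar p_t^2$ gives the other two updates, which are the recursions of Welford (1962). ∎

### A.2 Controlled walks

A *controlled walk* in $\mathbb R^d$ is an adapted process $M_t=M_0+\sum_{s\le t}v_s\xi_s$, $t\le T$, with predictable scalars $v_t$ and $|v_t|,|\xi_t|\le L$. We require $\mathbb E_{t-1}\xi_t=0$ and, whenever $v_t\ne0$,
$$\|\mathbb E_{t-1}\xi_t\xi_t^\top-\mathrm{Id}\|\le\zeta\le1/2 .$$
Write $A_t=\sum_{s\le t}v_s^2$ and $M^*=\max_t|M_t|$.

**Lemma 1.** *There are $C$, $r_0\ge1$ and $\zeta_0>0$, depending only on $d$ and $L$, such that the following hold.*

*(a) For $y\ge1$ and $\ell>0$, $\mathbb P(M^*<y,\,A_T\ge\ell)\le Cy^2/\ell$. If $M_0=0$, then also $\mathbb P(M^*\ge y)\le C\,\mathbb E\min\{A_T/y^2,1\}$.*

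*(b) If $d\ge3$, $\zeta\le\zeta_0$ and $r\ge r_0$, then $\mathbb P(\min_t|M_t|\le r)\le\sqrt{r/|M_0|}$.*

*(c) Let $d=2$, $\zeta\le(\log T)^{-2}$ and $r_0\le r_1<|M_0|<r_2\le T$, with $T$ large. The probabilities of first leaving $\{r_1<|x|<r_2\}$ inward and outward are at most, respectively,*
$$\frac{\log(r_2/|M_0|)+C\sqrt{\log T}}{\log(r_2/r_1)}\qquad\text{and}\qquad\frac{\log(|M_0|/r_1)+C\sqrt{\log T}}{\log(r_2/r_1)} .$$

*Proof.* (a) The conditional mean increment of $|M|^2$ lies between $dv_t^2/2$ and $2dv_t^2$. For the first claim, stop on reaching radius $y$. The stopped $A$ has mean at most $2(y+L^2)^2/d$, and Markov's inequality applies. For the second claim, stop just before $A$ exceeds $y^2$. Doob's inequality gives
$$\mathbb P(M^*\ge y)\le\mathbb P(A_T>y^2)+2d\,\mathbb E\min\{A_T/y^2,1\}.$$

(b) For $0<|s|\le1$, let $f_s(x)=(|x|^s-1)/s$. Its Laplacian is $(s+d-2)|x|^{s-2}$. Its second and third derivatives are $O(|x|^{s-2})$ and $O(|x|^{s-3})$, uniformly in $s$. By Taylor's formula, the drift of $f_s(M)$ at $|x|\ge2L^2$ is
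$$\tfrac12v^2|x|^{s-2}\{s+d-2+O(\zeta+1/|x|)\}. \tag{2}$$
Taking $s=-1/2$ shows that $|M|^{-1/2}$ is a supermartingale outside radius $r_0$. Optional stopping proves the claim.

(c) Let $\beta=(\log T)^{-3/2}$. For $1\le|x|\le2T$ we have $|x|^{\pm\beta}\in[1/2,2]$. In the same range, both $f_\beta-f_{-1/2}$ and $f_{-\beta}+f_{-1/2}$ equal $\log|x|+O(\sqrt{\log T})$.

By (2), outside radius $r_0$ the first function has nonnegative drift and the second has nonpositive drift. Here $\beta$ absorbs the $O(\zeta)$ error, and the term $\frac12|x|^{-1/2}$ absorbs the $O(1/|x|)$ error. Stop at the exit time or at $T$. Since then $\log r_1-C\le\log|M|\le\log r_2+C$, optional stopping gives both bounds. ∎

The lemma also applies conditionally after a stopping time.

### A.3 Upper bounds in Theorem 1

The two average demands in Step 1 are unbiased and have variance $O(1/n)$. The fitted slope is bounded away from zero, so $\mathbb E(\hat p-p^\circ)^2\le C/n$. The regret is therefore at most
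$$C\big(n+T/n+\mathbb E[\text{length of Step 3}]\big). \tag{3}$$

We can write $Z_t=\sum_sp_s(e_{g_s}-\pi)-\bar p_t\sum_s(e_{g_s}-\pi)$. Both sums are martingales with bounded increments, so $\mathbb E|Z|^2\le Cn$ after Step 2. Also, $\min_gN_g(T)\ge\pi_{\min}T/2$ w.h.p., and on that event $|Z_T|\le r_T$ implies $\Delta\le\tau$.

**Four or more groups.** If $\rho=0$, post a constant price. Otherwise take $N=0$ and $n=\lfloor c\delta r_T^2\rfloor$ with $c$ small. Then $\mathbb P(|Z_T|>r_T)\le\delta/2$, and (3) is $O(T^{1-2\rho})$.

**Two groups.** Run the policy with $\tau=0$. During pairs, the first coordinate $z$ of $Z$ is a lazy simple random walk with step $w$. By the reflection principle, it avoids $[-w,w]$ for $\ell$ pairs with probability at most $C(1+|z|)/\sqrt\ell$. The duration of a run of pairs, truncated at $N$, thus has mean at most $C(1+|z|)\sqrt N$.

The number of closing attempts has bounded mean, and each leaves $|Z|\le C$. Let $\Lambda$ be the length of Step 3 without its cap. Summing over runs gives
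$$\mathbb E\min\{\Lambda,N\}\le C\sqrt{nN},\qquad\text{hence}\qquad \mathbb P(\Lambda\ge N)\le C\sqrt{n/N}.$$
Take $n=\lceil\sqrt{\delta T}\rceil$ and $N=\lceil C^2n/\delta^2\rceil$. The failure probability is at most $\delta$, and (3) is $O(\sqrt{T/\delta})$.

**Three groups.** During pairs, $M=(2w^2\Sigma(\pi))^{-1/2}Z$ is a controlled walk with $v=1$ and $\zeta=0$. Set $r_*=2wr_0$. Fix $\kappa\in(\kappa^*,1)$ and take
$$n=\lceil T^{1-\kappa}\rceil,\qquad N=\lceil T^\kappa\rceil,\qquad r_1=\frac{\max\{r_*,r_T\}}{2w}\asymp T^\rho,\qquad r_2=\frac{\sqrt N}{\log T}.$$
Since $|Z|\le2w|M|$, a run of pairs has ended by the time $|M|\le r_1$.

Initially $|M|\le\sqrt n\log T$ w.h.p. By Lemma 1(a), the walk leaves the annulus within $N/\log T$ pairs w.h.p. By Lemma 1(c), it leaves outward with probability at most $\delta'+o(1)$, where
$$\delta'=\frac{(1-\kappa-2\rho)_+}{\kappa-2\rho}<\delta .$$
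Otherwise the policy either stops with $|Z|\le r_T$ or makes a closing attempt.

After a failed attempt, $|M|\le C$. The same two bounds then show that the next run ends within $N/\log T$ pairs w.h.p. For each fixed $j$, the failure probability is consequently at most $\delta'+(1-\pi_{\min}^{KJ})^j+o(1)$. This is below $\delta$ for large $j$ and $T$. By (3), the regret is $O(T^\kappa)$. ∎

### A.4 Lower bounds in Theorem 1

Fix a blind policy with worst-case regret at most $R\ge1$, and let $a\ge8$ be an integer. Give all groups the same intercept $\eta$. Draw $(\eta,b)$ from a Gaussian with covariance $a^{-1}\mathrm{Id}$, centered at an interior admissible point. Independently, draw $\pi\sim\mathrm{Dirichlet}(a,\dots,a)$. Let $\mathcal E$ be the event that the instance is admissible. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le C/a$.

**Lemma 2 (Dispersion and regret).** *For $\ell\ge1$,*
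$$\mathbb E[S_T;\mathcal E]\le CR,\qquad \mathbb P(\mathcal E,\,S_T\le\ell)\le C\big(R(a+\ell)/T\big)^{1/3}.$$
*The same bounds hold when $\pi$ is fixed and known.*

*Proof.* The identity $\sum_t(p_t-p^\circ)^2=S_T+T(\bar p_T-p^\circ)^2$ gives the first bound. Since $\eta+2b\bar p_T=2b(\bar p_T-p^\circ)$, it also gives
$$\mathbb P(\mathcal E,\,|\eta+2b\bar p_T|>x)\le CR/(Tx^2).$$

Given the observations and the seed, $(\eta,b)$ is Gaussian with precision matrix $\Pi=a\,\mathrm{Id}+\sigma^{-2}\sum_t(1,p_t)^\top(1,p_t)$. For $z=(-\bar p_T,1)^\top$ we have $z^\top\Pi z\le C(a+S_T)$. Cauchy–Schwarz gives $u^\top\Pi^{-1}u\ge(u^\top z)^2/z^\top\Pi z$. Taking $u=(1,2\bar p_T)^\top$ and $u=(0,1)^\top$, and using $\bar p_T\ge p_->0$, we obtain
$$\operatorname{Var}(\eta+2b\bar p_T\mid\text{data}),\ \operatorname{Var}(b\mid\text{data})\ \ge\ c/(a+S_T). \tag{4}$$
Hence $\mathbb P(S_T\le\ell,\,|\eta+2b\bar p_T|\le x)\le Cx\sqrt{a+\ell}$. Add the two probabilities and optimize over $x$. ∎

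Taking $\ell=\sqrt T$ and a large constant $a$ recovers $R\ge c\sqrt T$, whether or not the shares are known.

**Lemma 3 (The imbalance is nearly a martingale).** *There is a controlled walk in $H$ with $M_0=0$, $L\le C$ and $\zeta=a^{-1/3}$ such that, outside an event of probability $Ca^{-1/3}$,*
$$|M_T-Z_T|\le Ca,\qquad cS_T\le A_T\le S_T+Ca .$$

*Proof.* Use the filtration generated by $(\eta,b)$, the seed, and past labels and noise. The next label has conditional law $q_t=(a\mathbf 1+t\hat\pi_t)/(Ka+t)$.

Prepend $a$ fictitious customers from each group, all offered $p_-$. The enlarged sample has empirical shares $q_t$. Let $m_t$, $\tilde Z_t$ and $\tilde S_t$ be its market mean, imbalance and dispersion. Then $\tilde Z_0=0$, and by (1) the increments of $\tilde Z$ are $v_t\xi_t$ with
$$v_t=\frac{Ka+t-1}{Ka+t}\cdot\frac{p_t-m_{t-1}}{\sqrt K},\qquad \xi_t=\sqrt K\,(e_{g_t}-q_{t-1}).$$
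Blindness makes $v_t$ predictable. The vector $\xi_t$ has conditional mean zero and covariance $K\Sigma(q_{t-1})$, which is the identity on $H$ when $q_{t-1}=\mathbf 1/K$.

The process $q_t=\mathbb E_t\pi$ is a martingale, and $\mathbb E|\pi-\mathbf 1/K|^2\le1/a$. By Doob's inequality, the covariance ever differs from the identity by more than $\zeta$ with probability at most $C/(a\zeta^2)=Ca^{-1/3}$. Let $M$ be $\tilde Z$ stopped at the first such time.

If no stop occurs, (1) gives $c\tilde S_T\le A_T\le\tilde S_T$, and $S_T\le\tilde S_T\le S_T+Ca$. Finally, $\tilde Z_T-Z_T=T(\bar p_T-p_-)(\hat\pi_T-q_T)$ has norm at most $Ca$. ∎

Now suppose the policy satisfies the fairness requirement, and put $r=\tau T+Ca\ge r_0$. For $y\ge\sqrt a$,
$$\mathbb P(|M_T|>r)\le\delta+Ca^{-1/3}, \tag{5}$$
$$\mathbb P(M^*<y)\le Ca^{-1/3}+C(Ry^2/T)^{1/4}, \tag{6}$$
$$\mathbb P(M^*\ge y)\le Ca^{-1/3}+C(R+a)/y^2. \tag{7}$$
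Bound (5) follows from Proposition 1 and Lemma 3. Bounds (6) and (7) combine Lemmas 1(a), 2 and 3. For (6), we may assume $Ry^2\le T$, and we split on whether $S_T\le\ell=y^2(T/(Ry^2))^{1/4}$.

**Four or more groups.** Apply Lemma 1(b) when the walk first reaches radius $y$. With (5) and (6),
$$1-\delta\le Ca^{-1/3}+C(Ry^2/T)^{1/4}+\sqrt{r/y}.$$
Choose a constant $a$ for which $\zeta\le\zeta_0$ and the first term is at most $(1-\delta)/4$. Take $y=16r/(1-\delta)^2$. Then $R\ge c_\delta T/r^2\asymp T^{1-2\rho}$.

**Three groups.** The case $\rho=1/4$ follows from $R\ge c\sqrt T$. Otherwise, suppose that $R=T^\kappa$ is achievable for infinitely many $T$, where $1/2\le\kappa<\kappa^*$. Since $\kappa^*\le1-2\rho$, we have $(1-\kappa)/2-\epsilon>\rho$ for small $\epsilon>0$. Take
$$a=\lceil\log^6T\rceil,\qquad y_1=T^{(1-\kappa)/2-\epsilon},\qquad y_2=T^{\kappa/2+\epsilon}.$$
By (6) and (7), $y_1\le M^*<y_2$ w.h.p. To end within radius $r=T^{\rho+o(1)}$, the walk must then leave $\{r<|x|<y_2\}$ inward after reaching $y_1$. Lemma 1(c) and (5) give
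$$1-\delta\le\frac{\kappa-1/2+2\epsilon}{\kappa/2-\rho+\epsilon}.$$
Letting $\epsilon\to0$ yields $\kappa\ge\kappa^*$, a contradiction.

**Two groups.** It remains to prove $R\ge c\sqrt{T/\delta}$ at $\tau=0$. We may assume $\delta\le1/16$ and $R\le\sqrt{T/\delta}$. Take $a=\lceil\log T\rceil$, $y_1=c_1\sqrt{T/R}$ and $y_2=y_1/(8\delta)$. By (6), a small $c_1$ independent of $\delta$ ensures $\mathbb P(M^*\ge y_1)\ge1/2$.

When the scalar walk first reaches radius $y_1$, orient it to be positive. Stop it on leaving $(r,y_2)$ or at $T$. Optional stopping gives
$$y_1/2\le r+y_2\,\mathbb P(|M_T|>r)+2y_2\,\mathbb P(M^*\ge y_2).$$
Since $r=o(y_1)$, (5) implies $\mathbb P(M^*\ge y_2)\ge\delta$ for large $T$. Now (7) gives $\delta/2\le CR/y_2^2\le C\delta^2R^2/T$, as required. ∎

**Proof of Corollary 1.** By (5) and Lemmas 1 and 3,
$$1-\delta\le Ca^{-1/3}+\sqrt{r/y}+Cy^2/\ell+\mathbb P(\mathcal E,\,S_T\le\ell).$$
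Choose constants $a$, $y$ and $\ell$, in that order, so that the last probability is at least $(1-\delta)/2$. By (4), every estimator satisfies $\mathbb P(S_T\le\ell,\,|\hat b-b|\le x)\le Cx\sqrt{a+\ell}$. For a small constant $x$, it follows that $\mathbb P(\mathcal E,\,|\hat b-b|>x)\ge(1-\delta)/4$. ∎

## B PROOFS FOR KNOWN SHARES

Appendix A already gives Theorem 2 for $K=2$, and its lower bound for $K=3$. We prove the remaining statements.

### B.1 Notation and identities

The vectors $\xi_t=\Sigma(\pi)^{-1/2}(e_{g_t}-\pi)$ are bounded and i.i.d. in $H\cong\mathbb R^d$, with mean zero and identity covariance. Put
$$X_t=\sum_{s\le t}\xi_s,\qquad x_t=X_t/\sqrt t,\qquad Y_t=\sum_{s\le t}p_s\xi_s .$$
From now on $Z_t$ denotes the imbalance multiplied by $\Sigma(\pi)^{-1/2}$, so that
$$Z_t=Y_t-\bar p_tX_t,\qquad Z_{t+1}-Z_t=v_{t+1}(\xi_{t+1}-X_t/t). \tag{8}$$
We write $\mathrm dF=F_{t+1}-F_t$. The notation $\tilde O$ hides powers of $\log T$, and $o_P$ denotes smaller order in probability.

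The almost sure central limit theorem (Lacey & Philipp, 1990) states that $(\log n)^{-1}\sum_{t\le n}\phi(x_t)/t\to\mathbb E\phi(\mathcal N)$ almost surely, for bounded continuous $\phi$ and standard Gaussian $\mathcal N$. The vector form follows from the scalar form by the Cramér–Wold device over rational directions. Consequently, uniformly in $s\le t\le T$,
$$\sum_{s\le u<t}\frac{\phi(x_u)}u=\mathbb E\phi(\mathcal N)\log(t/s)+o_P(\log T). \tag{9}$$

For the rest of this subsection let $d\ge3$, and put
$$\gamma=\frac1{2(d-2)},\qquad \phi_\beta(x)=\frac1{(1+\beta)|x|^2+\beta}.$$
As $\beta\downarrow0$, $\mathbb E\phi_\beta(\mathcal N)\uparrow\mathbb E|\mathcal N|^{-2}=2\gamma$.

**Regular paths.** For fixed $\epsilon>0$, w.h.p.
$$\sqrt t\,(\log T)^{-6}\le|X_t|\le\sqrt t\log T\qquad\text{for all }T^\epsilon\le t\le T. \tag{10}$$
The upper bound is Hoeffding's inequality. For the lower bound, fix a dyadic time $t\ge T^\epsilon/2$. By Lemma 1(a,b), outside probability $O((\log T)^{-2})$, the walk reaches radius $\sqrt t/\log T$ by time $t$ and never returns to radius $\sqrt t(\log T)^{-5}$. A union bound over dyadic times gives (10). Below, all processes are stopped when (10) first fails.

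**Decomposing the imbalance.** Define
$$\mu_t=\frac{\langle Y_t,X_t\rangle}{|X_t|^2},\qquad B_t=Y_t-\mu_tX_t,\qquad U_t=t(\bar p_t-\mu_t),\qquad P_t=Y_t-p_{t+1}X_t .$$
Then $B_t\perp X_t$ and
$$Z_t=B_t-U_tX_t/t. \tag{11}$$
We also have $P_t=Y_{t+1}-p_{t+1}X_{t+1}$. With $\iota(x)=x/|x|^2$, this gives
$$\mu_t-p_{t+1}=\langle P_t,\iota(X_t)\rangle,\qquad \mathrm d\mu=\langle P_t,\iota(X_{t+1})-\iota(X_t)\rangle,\qquad \mathrm dU=p_{t+1}-\mu_t-(t+1)\,\mathrm d\mu .$$
Expanding $\iota$ under (10) yields
$$\mathrm dU=\langle l_t,\xi_{t+1}\rangle+\tilde O(|P_t|t^{-1/2}),\qquad l_t=-\frac t{|X_t|^2}\Big(P_t-\frac{2\langle P_t,X_t\rangle}{|X_t|^2}X_t\Big). \tag{12}$$
The same expansion holds for $-t\,\mathrm d\mu$, and $|l_t|=t|P_t|/|X_t|^2$. Apply Doob's inequality to the linear terms and Cauchy–Schwarz to the remainders. For $s\ge T^\epsilon$ and any stopping time $\nu\in[s,T]$,
$$\mathbb E\max_{s\le t\le\nu}|U_t-U_s|^2=\tilde O\Big(\mathbb E\sum_{s\le t<\nu}|P_t|^2\Big),\qquad \mathbb E\max_{s\le t\le\nu}|\mu_t-\mu_s|^2=\tilde O\Big(\mathbb E\sum_{s\le t<\nu}\frac{|P_t|^2}{t^2}\Big). \tag{13}$$

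### B.2 Upper bounds in Theorem 2

Let $d\ge2$, fix $0<\alpha<1/d$, and put $n=\lceil T^\alpha\rceil$ and $T'=\lfloor T/2\rfloor$. The policy has three stages.

1. Run Steps 1 and 2 of Algorithm 1, then post $\hat p$ until a time $t_1$ specified below. At that time $|Z_{t_1}|\le\sqrt n\log T$ w.h.p.
2. Until $T'$, follow the contraction rule below. If it ever prescribes a price outside $\hat p\pm n^{-1/2}$, post the market mean forever instead.
3. Make up to $j$ closing attempts, stopping if $Z=0$ or if an attempt would need an infeasible price. Then post the market mean.

For fixed $j$, the regret is $O(n+T/n)=O(T^{1-\alpha})$. We show that the contraction rule stays within $\hat p\pm n^{-1/2}$ w.h.p., and that $Z_{T'}\to0$ in probability. The failure probability is then at most $(1-\pi_{\min}^{KJ})^j+o(1)$, which is below $\delta$ for large $j$. Letting $\alpha\uparrow1/d$ proves the upper bounds.

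**Contraction for $d\ge3$.** Take $t_1=\lceil T^{2/d}\rceil$ and post $p_{t+1}=\mu_t$. Then $P_t=B_t$, so $B_{t+1}$ is the projection of $B_t$ onto $X_{t+1}^\perp$. Since $B_t\perp X_t$,
$$|B_{t+1}|^2=|B_t|^2-\langle B_t,\xi_{t+1}\rangle^2/|X_{t+1}|^2 .$$
For fixed $\beta$ and large $t$, we have $|X_{t+1}|^{-2}\ge\phi_\beta(x_t)/t$. Let $\hat B_u$ be the direction of $B_u$, chosen arbitrarily if $B_u=0$. Then
$$|B_t|^2\le|B_{t_1}|^2\exp\Big(-\sum_{t_1\le u<t}\langle\hat B_u,\xi_{u+1}\rangle^2\,\frac{\phi_\beta(x_u)}u\Big).$$
Replacing each squared inner product by its conditional mean $1$ changes the sum by an $L^2$-bounded martingale. By (9) with $\beta$ small, for each fixed $\epsilon>0$, w.h.p.
$$|B_t|\le T^\epsilon\sqrt n\,(t_1/t)^\gamma\qquad(t_1\le t\le T').$$

Stop if this bound fails. By (11), $|U_{t_1}|=\tilde O(\sqrt{nt_1})$. Now apply (13), Markov's inequality and (11), using $2\gamma\le1$. W.h.p.,
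$$|Z_{T'}|\le T^{2\epsilon}\sqrt n\,(t_1/T)^\gamma\asymp T^{2\epsilon+(\alpha-1/d)/2},\qquad \max_t|\mu_t-\hat p|\le T^{2\epsilon}\sqrt{n/t_1}.$$
For small $\epsilon$, the first bound tends to zero and the second is $o(n^{-1/2})$.

**Contraction for $d=2$.** Take $t_1=\lceil T^{1/2+\alpha}\rceil$ and a large constant $\lambda$. Choose $p_{t+1}$ so that
$$v_{t+1}=\lambda t^{-1/2}|Z_t|\operatorname{sgn}\langle Z_t,X_t\rangle,\qquad \operatorname{sgn}0=1 .$$
We may assume $Z_{t_1}\ne0$. We stop if $|x_t|>\log T$, which w.h.p. never happens.

Identify the plane with $\mathbb C$, so that $\mathbb E\xi^2=0$ and $\mathbb E|\xi|^2=2$. Let $\omega_t=Z_t/|Z_t|$. By (8), $Z_{t+1}=Z_t(1+h)$ with $h=\pm\lambda t^{-1/2}\bar\omega_t(\xi_{t+1}-x_t/\sqrt t)$. Expanding $\operatorname{Re}\log(1+h)$ gives
$$\mathbb E_t\,\mathrm d\log|Z|=-\frac\lambda t|\langle\omega_t,x_t\rangle|+\tilde O(t^{-3/2}). \tag{14}$$

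To bound the inner product from below, put $\psi(x)=\bar x^2e^{-|x|^2}$ and $G_t=\omega_t^2\psi(x_t)$. Then
$$|\langle\omega_t,x_t\rangle|\ge\langle\omega_t,x_t\rangle^2e^{-|x_t|^2}=\tfrac12|x_t|^2e^{-|x_t|^2}+\tfrac12\operatorname{Re}G_t . \tag{15}$$
We have $\omega_{t+1}^2/\omega_t^2=(1+h)/(1+\bar h)=1+h-\bar h+\bar h^2-|h|^2+O(|h|^3)$. The increment of $\psi(x_t)$ is $O(t^{-1/2})$ and has conditional mean $O(1/t)$. Since $|x||\psi(x)|$ is bounded,
$$\mathbb E_t\,\mathrm dG=-2\lambda^2G_t/t+O(\lambda/t)+\tilde O(t^{-3/2}),$$
where the constant in $O(\lambda/t)$ does not depend on $\lambda$.

The martingale parts of $G$ and $\log|Z|$ have variance $O(\lambda^2\log T)$. Since $G$ is bounded, summing the last display gives $|\sum_tG_t/t|\le C\lambda^{-1}\log T+o_P(\log T)$. Combining this with (9), (14) and (15),
$$\log|Z_{T'}|\le\log|Z_{t_1}|-\{c\lambda(\tfrac12-\alpha)-C\}\log T+o_P(\log T).$$
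Thus $Z_{T'}\to0$ in probability when $\lambda$ is large.

By (14) and Doob's inequality, $\max_t|Z_t|\le T^{o(1)}\sqrt n$ w.h.p., so $|v_t|\le T^{-1/4+o(1)}$. By (1), every price is then within $T^{-1/4+o(1)}=o(n^{-1/2})$ of $\hat p$. ∎

### B.3 No policy contracts faster

**Lemma 4 (Contraction limit).** *Let $d\ge3$ and fix a small $\epsilon>0$. Uniformly over blind policies and demand parameters,*
$$\mathbb P\big(Z_T=0\text{ and }|Z_t|>T^{2\epsilon}(T/t)^\gamma\text{ for some }t\in[T^\epsilon,T]\big)\to0 .$$

*Proof.* By Azuma's inequality, we may add $|Y_t|\le\sqrt t\log T$ to (10). Then $|P_t|=\tilde O(\sqrt t)$.

Consider the exterior product $\Omega_t=Y_t\wedge X_t=P_t\wedge X_t$. It satisfies $|\Omega_t|=|B_t||X_t|$ and $\mathrm d\Omega=P_t\wedge\xi_{t+1}$. Dropping time indices and putting $k'=|P|^2X-\langle P,X\rangle P$, we have
$$\mathrm d|\Omega|^2=2\langle k',\xi\rangle+|P\wedge\xi|^2,\qquad |k'|=|P||\Omega|,\qquad \mathbb E_t|P\wedge\xi|^2=(d-1)|P|^2. \tag{16}$$

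**Case $d\ge4$.** We bound $B$ and $U$ separately. Let $\nu$ be the first $t\ge T^\epsilon$ with $|B_t|>T^\epsilon(T/t)^\gamma$. Let $\nu'$ be the first later time with $|B_t|\le T^{\epsilon/2}$, capped at $T$.

Between these times, $Q=|P|^2/|\Omega|^2=\tilde O(T^{-\epsilon})$. By (16), $\mathrm d\log|\Omega|^2$ has conditional mean $(d-3+o(1))Q$ and variance $O(Q)$. The range of $\log|\Omega|^2$ is $O(\log T)$, so $\mathbb E\sum Q=O(\log T)$ and the martingale part is $o_P(\log T)$.

Since $|P|\ge|B|$, we have $Q\ge|X_t|^{-2}\ge\phi_\beta(x_t)/t$. Use (9), let $\beta\downarrow0$, and note that $2\gamma(d-3)=1-2\gamma$. This gives
$$\log|\Omega_{\nu'}|^2-\log|\Omega_\nu|^2\ge(1-2\gamma)\log(\nu'/\nu)-o_P(\log T).$$
By (10), if $\nu\le T$ then, outside probability $o(1)$,
$$|B_{\nu'}|\ge T^{-o(1)}|B_\nu|(\nu/\nu')^\gamma>T^{\epsilon/2}.$$
But $Z_T=0$ forces $B_T=0$, and hence $|B_{\nu'}|\le T^{\epsilon/2}$. Therefore $\mathbb P(Z_T=0,\,\nu\le T)\to0$.

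Next put $y_t=T^\epsilon\sqrt t\,(T/t)^\gamma$, which is nondecreasing in $t$. Before $\nu$, we have $|\Omega_t|=\tilde O(y_t)$, and the steps of $\Omega$ are $\tilde O(\sqrt t)$. Optional stopping in (16) gives
$$\mathbb E\sum_{T^\epsilon\le s<t\wedge\nu}|P_s|^2=\tilde O(y_t^2).$$
Also $|U_{\lceil T^\epsilon\rceil}|=\tilde O(T^\epsilon)$. By (13) and a union bound over dyadic times, w.h.p. $|U_t|\le T^{\epsilon/2}y_t$ for all $T^\epsilon\le t<\nu$. Equation (11) completes this case.

**Case $d=3$.** Here $\gamma=1/2$ and the leading drift of $\log|\Omega|$ vanishes, so we treat $\Omega$ and $U$ together. Define $\nu$ and $\nu'$ as above with $Z$ in place of $B$, and work between these times. It suffices to show that
$$\Psi_t=\log(t|Z_t|^2)$$
falls by $\epsilon\log T$ with probability $o(1)$.

*Step 1: $\Psi$ is close to a submartingale.* Let $\chi=(\log T)^{-c_2}$ for a large constant $c_2$, and put
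$$V=|\Omega|^2+\chi U^2,\qquad Q=|P|^2/V,\qquad \vartheta=\chi U^2/V .$$
By (10) and (11), $|\log V-\Psi|=O(\log\log T)$ and $Q\le T^{-\epsilon+o(1)}$.

Since $k'\perp P$, we have $\langle k',l\rangle=2t\langle P,X\rangle|\Omega|^2/|X|^4=\tilde O(|P||\Omega|^2/\sqrt t)$. Also $|P|(\log T)^{-2}\le|l|=\tilde O(|P|)$. Equations (12) and (16) therefore give
$$\frac{\mathbb E_t\,\mathrm dV}V\ge2Q+\frac{\chi Q}{2\log^4T}-\tilde O\big(\sqrt{\chi\vartheta Q/t}\big),$$
$$\frac{\mathbb E_t(\mathrm dV)^2}{2V^2}\le2(1-\vartheta)Q+\tilde O\big(\sqrt{\chi\vartheta Q/t}+\chi\vartheta Q+Qt^{-1/2}+Q^{3/2}\big),$$
and $|\mathrm dV|/V=\tilde O(\sqrt Q)$. The hidden powers of $\log T$ do not depend on $c_2$.

Now use $\log(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$. The positive terms that remain are $2\vartheta Q+\chi Q/(2\log^4T)$. The errors are bounded as follows:

- The square-root terms total at most $\vartheta Q+\tilde O(\chi/t)$.
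- The term $\tilde O(\chi\vartheta Q)$ is at most $\vartheta Q$ when $c_2$ is large.
- The other errors are $Q$ times a negative power of $T$, so $\chi Q/(2\log^4T)$ absorbs them.

Hence $\mathbb E_t\,\mathrm d\log V\ge-1/(t\log T)$ for large $c_2$. It follows that
$$\Phi_t=\log(V_t/V_\nu)+\sum_{\nu\le s<t}\frac1{s\log T}$$
is a submartingale within $O(\log\log T)$ of $\Psi_t-\Psi_\nu$.

*Step 2: $\Psi$ is close to a process of small variation.* Put $Q'=v_{t+1}^2/|Z_t|^2=O(T^{-\epsilon})$. By (8), $\mathrm d\Psi$ has conditional variance $O(Q')$ and conditional mean at least
$$(1-o(1))Q'-2\sqrt{Q'}\,|X_t|/t\ \ge\ Q'/2-4|X_t|^2/t^2 .$$
The range of $\Psi$ is $O(\log T)$, and $\mathbb E\sum_t|X_t|^2/t^2=O(\log T)$. Hence $\mathbb E\sum Q'=O(\log T)$. For the same reasons, the predictable part $\Gamma$ of $\Psi-\Psi_\nu$ has expected total variation $O(\log T)$.

The martingale part has variance $O(\log T)$. Stop also if its magnitude exceeds $(\log T)^{2/3}$, which w.h.p. does not happen. Then $|\Phi-\Gamma|\le D:=C(\log T)^{2/3}$, and $|\mathrm d\Gamma|\le1$.

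*Step 3: combining the two.* Let $f(z)=\min\{z,0\}^2$ and $F_t=f(\Gamma_t)+f'(\Gamma_t)(\Phi_t-\Gamma_t)$. Then
$$\mathrm dF=f'(\Gamma_{t+1})\,\mathrm d\Phi+\int_{\Gamma_t}^{\Gamma_{t+1}}f''(z)(\Phi_t-z)\,dz .$$
The first term has nonpositive conditional mean, because $f'\le0$ and $\Gamma$ is predictable. The second is at most $2(D+1)|\mathrm d\Gamma|$. Since $f(\Phi)\le F+D^2$, at the final stopping time
$$\mathbb Ef(\Phi)=O\big((\log T)^{5/3}\big).$$
A fall of $\epsilon\log T$ in $\Psi$ would make $f(\Phi)\ge\frac14\epsilon^2\log^2T$. By Markov's inequality, this has probability $o(1)$. ∎

### B.4 Lower bound in Theorem 2

Let $d\ge3$. Suppose that, for infinitely many $T$, some policy meets the fairness requirement with worst-case regret at most $R=T^\kappa$, where $1/2\le\kappa<1$. Put
$$y=R^{1/(2(d-1))},\qquad s=\lceil Ty^2/R\rceil .$$
Then $(T/s)^\gamma\le y$ and $s\ge T^{1/(d-1)}$.

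Fix an admissible instance and a small $\epsilon>0$. Write $F\preceq F'$ if $\mathbb P(Z_T=0,\,F>T^{C\epsilon}F')\to0$ for an absolute constant $C$, uniformly over instances. We show that $S_T\preceq y^2$.

**Dispersion after time $s$.** Lemma 4 gives $\max_{t\ge s}|Z_t|\preceq y$. By (8),
$$\mathbb E_t\,\mathrm d|Z|^2\ge(d-1)v_{t+1}^2-|Z_t|^2|X_t|^2/t^2 .$$
Sum from $s$ until $|Z|$ exceeds $T^{2\epsilon}y$. The stopped sum $\sum v_{t+1}^2$ has mean $\tilde O(T^{4\epsilon}y^2)$. By Markov's inequality, (1) and Cauchy–Schwarz,
$$S_T-S_s\preceq y^2,\qquad |\bar p_T-\bar p_s|\preceq y/\sqrt s .$$

**Dispersion up to time $s$.** The regret bound gives $|\bar p_T-p^\circ|\preceq\sqrt{R/T}\asymp y/\sqrt s$. Hence the controlled walk $M_t=\sum_{u\le t}(p_u-p^\circ)\xi_u$ satisfies
$$|M_s|=|Z_s+(\bar p_s-p^\circ)X_s|\preceq y .$$
Lemma 1(b) then gives $\max_{t\le s}|M_t|\preceq y$. Lemma 1(a) gives $S_s\le\sum_{u\le s}(p_u-p^\circ)^2\preceq y^2$.

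**Conclusion.** On every admissible instance, $S_T\le T^{C\epsilon}R^{1/(d-1)}$ with probability at least $1-\delta-o(1)$. Lemma 2, with $\pi$ fixed and $a=\lceil\log T\rceil$, now gives
$$1-\delta-o(1)\le C\big(T^{C\epsilon-1}R^{d/(d-1)}\big)^{1/3}.$$
Since $\epsilon$ is arbitrary, $\kappa\ge1-1/d=1-1/(K-1)$. ∎
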